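# Tight Limits on the Gain of Layer-wise Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise quantization assigns each layer of a network one of $M$ adaptive sequences of levels. It is known to be no worse than global quantization, but the size of its advantage has not been determined. We determine it for unbiased quantization in dimension $d$. At equal variance, and with each layer entropy coded, layer-wise levels shorten the code by a factor of at most $\frac14\sqrt{\log_2 d}+O(1)$. A two-layer example attains this factor. We then find the loss from using only $M$ types, up to absolute constants, for every $M$. In particular, $\Theta(\log\log d)$ types are necessary and sufficient to come within a constant factor of the best layer-wise scheme, and uniformly spaced levels suffice. For unimodal layers, the largest variance reduction at equal code length is $\Theta(\log d/\log\log d)$. For such layers without entropy coding, $M$ types need $\Theta(1+\log d/\log 2M)$ times as many levels in the worst case.

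## 1. Introduction

Data-parallel training spends much of its time exchanging stochastic gradients or, for variational inequalities (VIs), stochastic dual vectors. Unbiased quantization reduces this traffic by rounding each normalized coordinate at random to a neighboring level (Alistarh et al., 2017). The levels can be fitted to the distribution of the coordinates (Faghri et al., 2020).

This distribution varies widely between layers. Nguyen et al. (2025) therefore introduce a framework with $M$ *types* of level sequences, each with its own codebook, and build the VI solver QODA on it. Their comparison with global quantization is qualitative: minimizing the variance over $M$ sequences cannot be worse than minimizing it over one (their Remark 3.2). Their variance bound (Theorem 5.1) depends on the sequences only through maxima over the types, so it cannot show a gain.

In this work, we ask how large the gain can be and how many types are needed to obtain it. The answers do not grow with the number of layers or with the spread of their magnitudes.

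### 1.1 Summary of Contributions

- **Sharp Gain over Global Levels**: At equal variance, the largest factor by which layer-wise levels shorten the code lies between $\frac14\sqrt{\log d}$ and $\frac14\sqrt{\log d}+16$. No assumption is made on the layers.
- **Tight Bounds for Every Number of Types**: For fixed $M$, using only $M$ types costs a factor $\Theta((\log d)^{1/(2M)})$ with one codebook per layer. With one codebook per type, as in the Main Coding Protocol of Nguyen et al. (2025), it costs $\Theta((\log d)^{1/M})$ on unimodal layers. Our bounds stay tight when $M$ grows with $d$.
- **Tight Variance Reduction**: At equal code length on unimodal layers, the largest factor by which layer-wise levels reduce the variance is $\Theta(\log d/\log\log d)$.
- **Fixed-width Codes**: Matching the layer-wise variance with a constant factor more levels requires $d^{\Omega(1)}$ types, even on unimodal layers.

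### 1.2 Related Works

*Layer-wise compression* is effective in practice. Markov et al. (2024) and Duric et al. (2026) choose per-layer parameters by dynamic programming. Mitchell et al. (2022) report that federated clients largely agree on one uniform step size, and that update coordinates are unimodal and sparse across layer types. Ben Basat et al. (2026) optimize entropy-constrained unbiased levels for a single vector. To our knowledge, no earlier work bounds the ratio between the layer-wise and global optima.

In *classical quantization*, entropy-coded uniform quantizers are asymptotically optimal among scalar quantizers at high rate (Gish & Pierce, 1968). At any rate they lose $O(1)$ bits per coordinate (Ziv, 1985). Harbuzova et al. (2026) prove an additive bound for sharing a codebook across distortion metrics. Additive bounds give no constant-factor guarantee for messages of $o(d)$ bits, such as the $O(\sqrt d\log d)$-bit messages of sparse QSGD. Chou et al. (1996) design collections of codebooks for families of sources. Wangni et al. (2018) show that a common threshold is optimal for unbiased sparsification when all nonzeros cost the same. Our code-length gains arise because their cost differs between layers.

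Our proofs borrow Ziv's idea of coding one quantizer's output given another's. They also use the argument behind the Kantorovich inequality, shifted partitions (Hochbaum & Maass, 1985), and the coding bound for monotone distributions of Wyner (1972) and Elias (1975).

**Paper organization**: Section 2 sets up the model and Section 3 defines the gains. Section 4 describes a scheme with $M$ uniform types. Section 5 states the results, which are proved in Appendices A–E.

## 2. Preliminaries

### 2.1 Common Notations

We write $\log$ for the binary logarithm, $H$ for entropy in bits, $h$ for binary entropy, and $[n]=\{1,\dots,n\}$. The normalization exponent $q\in\mathbb Z_+$ is fixed. Constants in $O,\Omega,\Theta$ are absolute and have not been optimized. "Large $d$" means $d\ge d_0(q)$.

### 2.2 Layer Profiles

A *profile* in dimension $d$ consists of layer sizes $d_n$ summing to $d$ and random variables $U_n\in[0,1]$ with
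$$\sum_n d_n\,\mathbb E U_n^q=1 .$$
For a stochastic dual vector $g$, the variable $U_n$ is $|g_i|/\|g\|_q$ at a uniformly random coordinate $i$ of layer $n$. Following Nguyen et al. (2025), the law of $g$ is weighted by $\|g\|_q^2$, both for variances and for symbol probabilities. All our examples come from vectors of constant norm, where this weighting has no effect.

A profile is *unimodal* if each $U_n$ has a non-increasing density on $(0,1]$, possibly with an atom at $0$. Equivalently, each $U_n$ is a mixture of uniform distributions on intervals $[0,a]$ with $0\le a\le1$ (Khintchine, 1938).

### 2.3 Variance and Code Length

A *level sequence* $\ell$ is a finite subset of $[0,1]$ containing $0$ and $1$. The quantizer $Q_\ell$ rounds $u$ without bias to its neighboring levels $y_-\le u\le y_+$. Its variance at $u$ is $\sigma^2(u;\ell)=(y_+-u)(u-y_-)$. For $Y=Q_\ell(U)$, put
$$v(Y)=\mathbb E(Y-U)^2,\qquad b(Y)=H(Y)+\mathbb P(Y\ne0).$$
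Thus $b$ counts the entropy of the level and one sign bit per nonzero. The *$s$-grid* is the sequence $\{0,1/s,\dots,1\}$ used by QSGD.

A *scheme with $M$ types* assigns one of at most $M$ sequences to each layer. If $Y_n$ is the output for layer $n$, its variance and code length are
$$V=\sum_n d_n v(Y_n),\qquad B=\sum_n d_n b(Y_n).$$
Up to the factor $\mathbb E\|g\|_q^2$, the quantity $V$ is the objective (MQV) of Nguyen et al. (2025).

The length $B$ allows one codebook per layer. With one codebook per type, the length is $\hat B=\sum_m\hat d_m\,b(\hat Y_m)$. Here $\hat d_m$ counts the coordinates of type $m$, and $\hat Y_m$ is the output at a random one of them. Arithmetic coding attains these lengths up to $O(1)$ bits per message. We omit the constant-size encoding of the norm.

A scheme is *layer-wise* if every layer has its own type, in which case $\hat B=B$.

## 3. The Gain of Layer-wise Quantization

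**Definition 3.1.** Each gain below is the infimum of the numbers $\gamma$ with the following property. For every profile of the given class in dimension $d$, and every layer-wise scheme on it with variance $V$ and length $B$, the stated competitor exists. Primes refer to the competitor.

| Gain | Profiles | Competitor |
|---|---|---|
| $\Gamma_M(d)$ | all | $M$ types, $V'\le V$, $B'\le\gamma B$ |
| $\hat\Gamma_M(d)$ | unimodal | $M$ types, $V'\le V$, $\hat B'\le\gamma B$ |
| $\Lambda(d)$ | unimodal | one type, $B'\le B$, $V'\le\gamma V$ |
| $\Sigma_M(d)$ | unimodal | $M$ types, $V'\le V$, at most $\gamma s$ nonzero levels per type |

In the last row, $s$ is the largest number of nonzero levels used by a layer. The first three rows leave the numbers of levels free, so they include any allocation of precision between layers.

**Remark 3.2.** Unimodality cannot be dropped from $\hat\Gamma_M$ or $\Sigma_M$. Take $d$ one-coordinate layers with distinct positive magnitudes. A layer-wise scheme has $V=0$, $B=d$ and $s=2$. Any $M$ types with $V'=0$ have $\hat B'\ge d\log(d/M)$, and one of them has at least $d/M$ levels.

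## 4. Uniform Quantization with $M$ Step Sizes

The following intuition guides the construction. Consider a layer of tiny coordinates with total magnitude $\mu$ and first nonzero level $\lambda$. Its variance is about $\mu\lambda$. Its length is about $\mu L/\lambda$, where $L$ is the cost of locating a nonzero. The best $\lambda$ is therefore proportional to $\sqrt L$. Since $L$ ranges from $1$ to about $\log d$, the useful step sizes span only a factor $\sqrt{\log d}$.

Algorithm 1 covers this range with $M$ steps. From now on, let
$$\rho=(\log d)^{1/(2M)},\qquad W=\min\{M,\,1+\ln\rho\}.$$

**Algorithm 1** (Uniform Quantization with $M$ Step Sizes). *Input:* a layer-wise scheme with outputs $Y_n$ and $V>0$.

1. Set $R=2+\sqrt{\log d}$ and
$$p_n=\max\{\mathbb P(Y_n\neq0),2^{1-R^2}\},\qquad x_n=\sqrt{\log(2/p_n)}\in[1,R].$$
2. Set $\bar b_n=\max\{b(Y_n),p_nx_n^2\}$ and $\bar B=\sum_nd_n\bar b_n$. Define the shares $\beta_n=d_n\bar b_n/\bar B$ and $\nu_n=d_nv(Y_n)/V$, and let $w_n=\sqrt{\beta_n\nu_n}$.
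3. Set $\tau=1+(\ln R)/M$. For $\xi\in[0,W)$, write $\ln x_n+\xi=\tau m(n)+y_n$ with $m(n)$ an integer and $y_n\in[0,\tau)$. Choose $\xi$ so that
$$\sum_n\beta_ne^{-2y_n}\le\frac{3}{2W},\qquad \sum_nw_ne^{y_n}\le\frac{3e^\tau}{W},\qquad \sum_nw_ne^{-y_n}\le\frac3W. \tag{1}$$
4. Give layer $n$ the type $m(n)$. Type $m$ uses the $\lceil1/\Delta\rceil$-grid with $\Delta=e^{\tau m-\xi}\sqrt{WV/(2\bar B)}$.

Appendix B.4 shows that such a $\xi$ exists and that at most $M$ types are used.

## 5. Theoretical Guarantees

### 5.1 Code-length Bounds

We first compare layer-wise and global levels. The proof is in Appendices B.3 and C.1.

**Theorem 5.1** (Gain over Global Levels). *For large $d$,*
$$\tfrac14\sqrt{\log d}\;\le\;\Gamma_1(d)\;\le\;\tfrac14\sqrt{\log d}+16 .$$
*The upper bound holds for all $d\ge2$, and for $V>0$ it is achieved by an $s$-grid. The lower bound uses two layers.*

The next theorem treats every number of types. The proof is in Appendices B.4 and C.2.

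**Theorem 5.2** (Gain over $M$ Types). *For large $d$ and all $M\ge1$,*
$$\Gamma_M(d)=\Theta\!\left(\frac{\rho}{W^{3/2}}\right),\qquad \hat\Gamma_M(d)=\Theta\!\left(\frac{\rho^2}{W}\right).$$
*For $V>0$, Algorithm 1 achieves both upper bounds. Both lower bounds hold on unimodal profiles.*

**Remark 5.3.** Both gains are bounded exactly when $\rho$ is bounded, that is, when $M=\Omega(\log\log d)$. With that many types, QSGD grids match the variance of any layer-wise scheme at a constant multiple of its length. Fitting individual levels, or adding more types, can save only a constant factor. The upper bounds also hold against unbiased rounding to non-adjacent levels, since Lemma B.1 allows it.

**Remark 5.4.** With one codebook per layer, an unbounded gain in length requires $B=o(d)$. This follows from Ziv's argument. Attach a uniform sign to $U$, so that $b$ is the entropy of the signed output. Let $K$ be the signed index on the $s$-grid, rounded independently of $Y$. Then
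$$H(K\mid Y)\le\tfrac12\log\!\big(2\pi e(\mathbb E(K-sY)^2+\tfrac1{12})\big)\le\tfrac12\log\!\big(2\pi e(s^2v(Y)+\tfrac13)\big).$$
Take $s=\lceil\frac12\sqrt{d/V}\rceil$, so that $V'\le V$. Since $V\le d^{1-1/q}$, Jensen's inequality gives $B'\le B+(1.66+o(1))d$.

### 5.2 Variance Bound

The noise that quantization adds to a solver such as QODA is measured by $V$. We now bound how far layer-wise levels can lower it at a fixed communication budget. The proof is in Appendix D.

**Theorem 5.5** (Variance Reduction). *For large $d$,*
$$\Lambda(d)=\Theta\!\left(\frac{\log d}{\log\log d}\right).$$
*The upper bound is achieved by an $s$-grid.*

**Remark 5.6.** This does not follow from Theorem 5.1, because the competitor may not spend any extra bits. The gain is larger because coarsening a finely quantized layer by a factor $t$ multiplies its variance by about $t^2$ but saves only about $\log t$ bits per coordinate.

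### 5.3 Fixed-width Bound

Without entropy coding, the cost of a type is set by its number of levels. The proof of the following result is in Appendix E.

**Theorem 5.7** (Number of Levels). *For large $d$ and all $M\ge1$,*
$$\Sigma_M(d)=\Theta\!\left(1+\frac{\log d}{\log 2M}\right).$$

**Remark 5.8.** Suppose all layers use the same bit width and $M\le d$. In the worst case, $M$ types then cost $\log\log d-\log\log 2M\pm O(1)$ extra bits per coordinate. Reducing this to $O(1)$ takes $d^{\Omega(1)}$ types.

## 6. Conclusion and Future Directions

We have determined the worst-case advantage of layer-wise levels in code length, variance and number of levels. Under entropy coding the advantage is unbounded but grows slowly. Up to a constant factor in length, $\Theta(\log\log d)$ uniform grids capture all of it.

Our results concern the unweighted variance of one message. They do not address objectives that weight layers by their effect on accuracy. The leading constants for $M\ge2$ remain open, as does the analogue of Theorem 5.5 for several types.

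## A. Useful Facts

Let $Y=Q_\ell(U)$, and let $\lambda$ be the smallest nonzero level, called the *first level*.

**(F1)** We have $\mathbb P(Y\ne0)=\mathbb E\min\{1,U/\lambda\}$. This is non-increasing in $\lambda$ and at least $\mathbb EU$. Since $\sum_nd_n\mathbb EU_n\ge1$, every scheme has at least one expected nonzero, and $B\ge1$.

**(F2)** Let $U$ be uniform on $[0,a]$ with $a\le\lambda$. Then $\mathbb P(Y\neq0)=a/(2\lambda)$ and $v(Y)=a\lambda/2-a^2/3\in[a^2/6,\,a\lambda/2]$.

**(F3)** Let $p=\mathbb P(Y\ne0)$, and suppose $Y$ takes at most $k$ nonzero values. From $p\log(1/p)\le h(p)\le p\log(e/p)$ we get
$$p\log(2/p)\le b(Y)\le p\log(2ek/p).$$
The upper bound increases on $[0,1]$, so there $p$ may be replaced by any larger number up to $1$. The lower bound increases on $[0,\frac12]$ and is at least $1$ on $[\frac12,1]$. So there $p$ may be replaced by any smaller number that is at most $\frac12$.

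**(F4)** Adding levels never increases $\sigma^2(u;\ell)$, and its integral over a cell of length $c$ is $c^3/6$. By convexity, an interval $I$ with at most $t$ interior levels satisfies
$$\int_I\sigma^2(u;\ell)\,du\ge \frac{|I|^3}{6(t+1)^2}.$$

**Conventions for examples.** We give magnitudes before normalization, so the top level is the norm $\|g\|_q$. Signs are independent and uniform. Unused coordinates form an extra zero layer, which adds nothing to $V$ or $B$.

Magnitudes that are uniform on $[0,a]$ come in groups of $q+1$, generated as $a\,\zeta_i^{1/q}$ with $\zeta\sim\mathrm{Dirichlet}(1/q,\dots,1/q)$. Each $\zeta_i$ is $\mathrm{Beta}(1/q,1)$, so these magnitudes are uniform. Their $q$-th powers sum to $a^q$, so $\|g\|_q$ is constant.

## B. Proof of the Code-length Upper Bounds

### B.1 A Comparison Lemma

**Lemma B.1.** *Let $U,Y\in[0,1]$, with $Y$ finitely valued and $\mathbb E[Y\mid U]=U$. Let $v=v(Y)$, let $p\in(0,1]$ satisfy $p\ge\mathbb P(Y\ne0)$, and put $L=\log(2/p)$. For $\Delta>0$, let $Z$ be the rounding of $U$ to the $s$-grid with $s=\lceil1/\Delta\rceil$. Then for every $\theta\in(0,1]$:*

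*(a)* $v(Z)\le\theta v+p\Delta^2/(4\theta)$;

*(b)* $\mathbb P(Z\ne0)\le2p+\sqrt{pv}/\Delta$;

*(c)* $b(Z)\le b(Y)+7pL+(L+2)\sqrt{pv}/\Delta$.

*Proof.* (a) Condition on $U=u>0$. Let $p_u$ and $v_u$ be the conditional nonzero probability and variance of $Y$. Cauchy–Schwarz gives $u^2\le p_u(v_u+u^2)$, that is, $v_u\ge u^2(1/p_u-1)$.

Put $z=\min\{u,\Delta/2\}$. The grid step is at most $\Delta$, so the conditional variance of $Z$ is at most
$$z\Delta-z^2\le\frac{\theta z^2}{p_u}+\frac{p_u\Delta^2}{4\theta}-z^2\le\theta v_u+\frac{p_u\Delta^2}{4\theta}.$$
Averaging over $u$ proves (a).

(b) Take $Y$ and $Z$ independent given $U$, and let $K=sZ$. Put $r=s\,\mathbb E(U-Y)_+=s\,\mathbb E(Y-U)_+$. The variable $(Y-U)_+$ is at most $1$ and vanishes when $Y=0$, so its mean is at most $\min\{p,\sqrt{pv}\}$. Hence
$$r\le p+\sqrt{pv}/\Delta.$$
Let $r_0=\mathbb E[K;Y=0]=s\,\mathbb E[U;Y=0]\le r$. Then $\mathbb P(Z\neq0)\le\mathbb P(Y\ne0)+r_0$, which gives (b).

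(c) We bound $H(K\mid Y)$ by a cross-entropy. Given $Y=0$, assign $k\ge0$ the probability $p^k/(1+p)^{k+1}$. This case contributes at most $p\log e+r_0L$.

Given $Y=y\ne0$, assign $k$ the probability $\frac13 2^{-|k-j(y)|}$, where $j(y)$ is an integer nearest to $sy$. Given $U$, the index $K$ is supported on two adjacent integers and has mean $sU$. Therefore
$$\mathbb E\big[\,|K-j(Y)|\;\big|\;U,Y\big]=|sU-j(Y)|\le s|U-Y|+\tfrac12.$$
This case contributes at most $p(\log3+\frac12)+2r-r_0$.

Since $H(Z)\le H(Y)+H(K\mid Y)$, adding the sign bits gives $b(Z)\le b(Y)+4p+(L+2)r$. The bound on $r$ and $L\ge1$ give (c). ∎

### B.2 Template Inequalities

If $V=0$, the union of all levels reproduces every output, so one type gives $V'=0$ and $B'=B$. This case does not occur for unimodal profiles. Assume now $V>0$ and $d\ge2$, and use the notation of Algorithm 1.

By (F3), $\bar b_n=b(Y_n)$ unless $p_n=2^{1-R^2}$. Using $\log d=(R-2)^2$, $R\ge3$ and $B\ge1$, we obtain
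$$\bar B\le B+R^22^{5-4R}\le(1+1/R)B. \tag{2}$$
We also have $\sum_n\beta_n=\sum_n\nu_n=1$ and $\sum_nw_n\le1$.

Apply Lemma B.1 to layer $n$ with $p=p_n$ and $\Delta_n=\delta_n\sqrt{V/\bar B}$, for any $\delta_n>0$. The definitions give
$$d_np_n\le\frac{\bar B\beta_n}{x_n^2},\qquad \frac{d_n\sqrt{p_nv(Y_n)}}{\Delta_n}\le\frac{\bar Bw_n}{x_n\delta_n}. \tag{3}$$
Hence, for any $\theta_n\in(0,1]$,
$$\frac{V'}V\le\sum_n\Big(\theta_n\nu_n+\frac{\beta_n\delta_n^2}{4\theta_nx_n^2}\Big),\qquad \frac{B'}{\bar B}\le8+\sum_n\frac{(x_n+2)w_n}{\delta_n}. \tag{4}$$

### B.3 Upper Bound in Theorem 5.1

Use a common value $\delta_n=\delta$. Let $\theta_n=1-(x_n-1)/R$. Since $x_n\le R$, we have $\theta_n\ge1/x_n$. Put
$$\bar\nu=\sum_n(1-\theta_n)\nu_n,\qquad\bar\beta=\sum_n(1-\theta_n)\beta_n<1.$$
As $1/(\theta_nx_n^2)\le\theta_n$, (4) gives $V'/V\le1-\bar\nu+\delta^2(1-\bar\beta)/4$. Taking all $\theta_n=\frac12$ instead shows that $\delta=1$ also gives $V'\le V$. So $V'\le V$ for
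$$\delta=\max\Big\{1,\;2\sqrt{\bar\nu/(1-\bar\beta)}\Big\}.$$
Now $x_n+2=3+R(1-\theta_n)$. By (4) and Cauchy–Schwarz,
$$\frac{B'}{\bar B}\le8+\frac{3+R\sqrt{\bar\nu\bar\beta}}\delta\le11+\frac R2\sqrt{\bar\beta(1-\bar\beta)}\le11+\frac R4 .$$
By (2), $B'/B\le(11+R/4)(1+1/R)\le\frac14\sqrt{\log d}+16$. ∎

### B.4 Upper Bounds in Theorem 5.2

Note that $W\le\tau$, $e^\tau\le3e\rho$, and $\rho/W^{3/2}=\Omega(1)$. Since $0\le\ln x_n+\xi<\ln R+M=M\tau$, at most $M$ types are used.

If $\xi$ is uniform on $[0,W)$, each $y_n$ has density at most $1/W$ on $[0,\tau)$. The three sums in (1) then have means at most $1/(2W)$, $e^\tau/W$ and $1/W$. Divide each sum by its bound and add the results. The total has mean at most $3$, so some $\xi$ satisfies (1).

Algorithm 1 uses $\delta_n=\sqrt{W/2}\;x_ne^{-y_n}$. With $\theta_n=\frac14$, (4) and (1) give
$$\frac{V'}V\le\frac14+\frac W2\cdot\frac3{2W}=1,\qquad \frac{B'}{\bar B}\le8+3\sqrt{\frac2W}\cdot\frac{3e^\tau}W=O\Big(\frac\rho{W^{3/2}}\Big).$$
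Together with (2), this bounds $\Gamma_M$.

Now let the profile be unimodal. For type $m$, put $L^{(m)}=e^{2\tau(m+1)-2\xi}$ and $\alpha=2^{-L^{(m)}}$. For a layer $n$ of this type, $L^{(m)}=x_n^2e^{2\tau-2y_n}\ge x_n^2$, so $\alpha\le p_n/2$.

Code the grid index $K$ of the whole type with probability $1-\alpha$ at $0$ and $\alpha/(k(k+1))$ at $k\ge1$. Including signs, a coordinate of layer $n$ costs at most
$$p_n+3L^{(m)}\,\mathbb P(K\ne0)+2\,\mathbb E[\log K;K\ge1].$$
For $k\ge1$, the probability $\mathbb P(K=k)$ is the integral of a non-increasing density against a hat function centered at $k/s$. It is therefore non-increasing in $k$, and so at most $1/k$. This gives $\mathbb E[\log K;K\ge1]\le H(K)$.

Summing over layers with Lemma B.1(b), (3) and (1), we obtain
$$\hat B'\le\bar B+2B'+3e^{2\tau}\bar B\Big(2\sum_n\beta_ne^{-2y_n}+\sqrt{2/W}\sum_nw_ne^{-y_n}\Big)=O\Big(\frac{\rho^2}W\Big)B. \qquad ∎$$

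## C. Proof of the Code-length Lower Bounds

### C.1 Lower Bound in Theorem 5.1

Let $L=\log d$ and $k=L^q$. Layer 1 has $d_1=\lceil kL\rceil$ coordinates of magnitude $1$. Layer 2 has $d_2=d-d_1$ coordinates of magnitude $\epsilon=k\sqrt L/d_2$. The norm is at least $L$.

Give layer 1 the first level $1$, and layer 2 the first level $\sqrt L$. Layer 2 then has $k$ expected nonzeros. For large $d$,
$$V\le kL,\qquad B\le d_1+k\log(2ed/k)\le2kL.$$

Consider a global sequence with first level $\lambda$ and $V'\le V$. If $\lambda>1$, layer 1 has variance $d_1(\lambda-1)$. Hence $\lambda\le2$. The nonzero probabilities of the two layers are then at least $\frac12$ and $\epsilon/2$. By (F3),
$$B'\ge d_1+\frac{k\sqrt L}2\log\frac4\epsilon\ge kL+\frac{k\sqrt L}2\big(L-O(q\log L)\big).$$
Thus $B'/B\ge\frac14\sqrt L+\frac12-o(1)$. ∎

The signed outputs are independent in this example. So $B'$ is their joint entropy, and the bound applies to every prefix code for the whole vector.

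### C.2 Lower Bounds in Theorem 5.2

One-layer profiles show that both gains are at least $1$. We may therefore assume $\rho\ge24$, which implies $M\le\log\log d$.

**Parameters.** Let $M'=\lceil M/W\rceil$ and $N=M+M'\le2M$, so that $M'/N\ge1/(2W)$. For $n\in[N]$, put $x_n=\sqrt W\,r^{n-1}$ and $L_n=x_n^2$, where $r$ is defined by $L_N=\frac14\log d$. Then
$$r=\rho^{M/(N-1)}\,(4W)^{-1/(2(N-1))}.$$
The second factor is at least $(4M)^{-1/(2M)}\ge\frac12$. If $W=M$, the first factor is $\rho$. Otherwise $W=1+\ln\rho$ and $N-1\le M(1+1/W)$, so the first factor is at least $\rho/e$. Hence $r\ge\rho/6\ge4$.

**The profile.** Let $\kappa=\sqrt d$ and $D_n=\lceil2^{L_n}\rceil$. Let $k_n$ be $\kappa/L_n$ rounded up to a multiple of $q+1$, so that $\kappa\le k_nL_n\le\frac43\kappa$ for large $d$. Layer $n$ contains

- $k_n$ *spikes*, uniform on $[0,a_n]$ with $a_n=6\sqrt W\,x_n$;
- $k_nD_n$ *background* coordinates, uniform on $[0,\epsilon_n]$ with $\epsilon_n=x_n/D_n$.

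This uses $O(Nd^{3/4})<d$ coordinates. For large $d$ the norm is at least $d^{1/(3q)}$, which exceeds all the levels chosen below.

**The layer-wise scheme.** In layer $n$, use the multiples of $x_n$ up to $\lceil6\sqrt W\rceil x_n$. The spikes have total variance at most $k_nL_n/4$. By (F2), the background has at most $k_nL_n/2$. The layer has at most $2k_n$ expected nonzeros. By (F3) and $L_n\ge W$, its length is at most
$$2k_n\log\big(7e\sqrt W(1+D_n)\big)=O(\kappa).$$
Hence $V\le N\kappa$ and $B=O(N\kappa)$.

**Any $M$ types.** Suppose $V'\le V$, and let $\lambda_n$ be the first level used for layer $n$. Call the layer *fine* if $\lambda_n<a_n$. By (F2), a layer that is not fine has variance at least $k_na_n^2/6\ge6W\kappa$. There are thus at most $N/(6W)\le M'/3$ such layers, and at least $M+2M'/3$ fine ones.

Order the fine layers of each type by index. At least $2M'/3$ fine layers are not first in their type, and at least $2M'/3$ are not last.

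*One codebook per layer.* Let $n$ be fine and not first. Then $\lambda_n<a_{n-1}$. We also have $\epsilon_n\le2^{-L_n/2}\le1\le a_{n-1}$, and the background is at least half of the layer. By (F1) and (F2), the layer has nonzero probability at least $p=\epsilon_n/(4a_{n-1})\le\frac142^{-L_n/2}$. By (F3), its length is at least
$$k_nD_n\,p\,\frac{L_n}2=\frac{k_nL_n\,r}{48\sqrt W}\ge\frac{\kappa r}{48\sqrt W}.$$
Therefore $B'/B=\Omega\big(\frac{M'}N\cdot\frac r{\sqrt W}\big)=\Omega(\rho/W^{3/2})$.

*One codebook per type.* Consider a type whose fine layers are $n_1<\dots<n_j<n^*$, with $j\ge1$. It has $\hat d\ge\kappa2^{L_{n^*}}/L_{n^*}$ coordinates. A spike in a fine layer is nonzero with probability at least $\frac12$. So the type has at least $z=\frac12\sum_{i\le j}k_{n_i}$ expected nonzeros. Clearly $z\le\hat d/2$, and $r\ge4$ gives $z\le\kappa$. By (F3) and $L_{n^*}\ge r^2L_{n_i}$, the type costs at least
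$$z\log\frac{2\hat d}z\ge\frac{zL_{n^*}}2\ge\frac{j\kappa r^2}4.$$
The values of $j$ sum to at least $2M'/3$ over the types. Hence $\hat B'/B=\Omega(\rho^2/W)$. ∎

## D. Proof of the Variance Bound

### D.1 Useful Lemmas

**Lemma D.1.** *Let $U$ be unimodal, $Y=Q_\ell(U)$ and $v=v(Y)$. Let $Z$ be the rounding of $U$ to the $s$-grid, and put $p'=\mathbb P(Z\ne0)$. For all $t\ge1$ and $d\ge1$,*
$$b(Z)-b(Y)\le\frac2d+(t+1+\log d)\,s^2v-p'\Big(\frac14\log t-12\Big).$$

*Proof.* Take $Y$ and $Z$ independent given $U$. Let $I=\mathbf 1\{Z\ne0\}$ and $p=\mathbb P(Y\ne0)$, and let $\lambda$ be the first level of $\ell$. The identity $H(Z)-H(Y)=H(Z\mid Y)-H(Y\mid Z)$ gives
$$\begin{aligned}b(Z)-b(Y)={}&p'H(Z\mid Y,I=1)+\big[H(I\mid Y)-(1-p')H(Y\mid I=0)\big]\\&-p'H(Y\mid Z,I=1)+p'-p.\end{aligned} \tag{5}$$

*Step 1.* Use the two-sided geometric distribution from Lemma B.1. Since $|sZ-j(Y)|\le\frac32+s|U-Y|$, Cauchy–Schwarz gives
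$$p'H(Z\mid Y,I=1)\le p'(\log3+\tfrac32)+s\sqrt{p'v}\le4p'+s^2v.$$

*Step 2.* Put $o=\mathbb P(Y=Z=0)$, $r_0=\mathbb P(Y=0,Z\ne0)$ and $r_1=\mathbb P(Y\ne0,Z=0)$. Define the non-decreasing function
$$\psi(r)=(o+r)\,h\Big(\frac r{o+r}\Big)\le r\log\frac er\le r\log d+\frac2d .$$
On $\{Y\neq0\}$, code $I$ as a Bernoulli$(\frac14)$ variable. This gives $H(I\mid Y)\le\psi(r_0)+p/2+2p'$. We also have $(1-p')H(Y\mid I=0)\ge\psi(r_1)$.

If $\lambda\le1/s$, then $r_1-r_0=p-p'\ge0$ by (F1), so $\psi(r_0)\le\psi(r_1)$. If $\lambda>1/s$, use
$$v\ge\mathbb E[U(\lambda-U);U<\lambda]=\lambda\,\mathbb E[U;Y=0]$$
to get $r_0\le s\,\mathbb E[U;Y=0]\le s^2v$. In both cases, the bracket in (5) is at most $p/2+2p'+s^2v\log d+2/d$.

*Step 3.* We claim that
$$p/2+p'H(Y\mid Z,I=1)+ts^2v\ge p'\big(\tfrac14\log t-5\big). \tag{6}$$
Conditioning on the mixture component of $U$ can only lower the entropy term, and the other terms are linear in the law of $U$. So we may take $U$ uniform on $[0,a]$ with $a>0$. Let $\eta=t^{-1/4}$.

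Suppose first that $sa\ge\eta$. Given $I=1$, the density of $U$ is proportional to the concave function $\min\{1,su\}$, so it is at most $2/a$. Hence $U$ has conditional differential entropy at least $\log(a/2)$, and $\mathbb E[(Y-U)^2\mid I=1]\le2v$. The entropy of $Y$ is at least its mutual information with $U$, so the Gaussian maximum-entropy bound gives
$$H(Y\mid I=1)\ge\log(a/2)-\tfrac12\log(4\pi ev).$$
On $\{I=1\}$, the variable $Z$ takes at most $\lceil sa\rceil\le2sa/\eta$ values. Therefore
$$H(Y\mid Z,I=1)\ge\tfrac12\log\frac{\eta^2}{64\pi e\,s^2v}\ge\tfrac14\log t-5-ts^2v,$$
where the last step uses $\frac12\log y\le y$ for $y=ts^2v$. Multiplying by $p'\le1$ gives (6).

Suppose next that $sa<\eta$, so that $p'=sa/2$. If $\lambda\le2\eta/s$, then (F1) gives $p/2\ge p't^{1/4}/4$. If $\lambda>2\eta/s$, then $v=\mathbb E[U(\lambda-U)]\ge p'\eta/s^2$, so $ts^2v\ge p't^{3/4}$. Either bound implies (6).

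Substituting the three steps into (5) proves the lemma. ∎

**Lemma D.2.** *For unimodal $U$, the sequence $\{0,1\}$ minimizes $b(Q_\ell(U))$.*

*Proof.* This sequence costs $h(\mu)+\mu$, where $\mu=\mathbb EU\le\frac12$. Let $Y=Q_\ell(U)$. It suffices to show $\mathbb P(Y\ne y)\ge\mu$ for every level $y$. Indeed, no value of $Y$ then has probability above $1-\mu$, so $H(Y)\ge h(\mu)$, and $y=0$ bounds the sign bits.

The case $y=0$ is (F1). For $y>0$, by linearity take $U$ uniform on $[0,a]$. By unbiasedness, $\mathbb P(Y\ne y\mid U=u)$ is at least $(y-u)/y$ for $u\le y$, and at least $(u-y)/(1-y)$ for $u>y$. If $a\le y$, the average is at least $\frac12\ge a/2$. If $a>y$, Cauchy–Schwarz shows that it is at least
$$\frac1{2a}\Big(\frac{y^2}y+\frac{(a-y)^2}{1-y}\Big)\ge\frac a2 . \qquad ∎$$

### D.2 Upper Bound in Theorem 5.5

Let $\Pi(s)$ be the expected number of nonzeros under the global $s$-grid. By (F1), $\Pi$ is non-decreasing and $1\le\Pi(s)\le d$. The variance of this grid at $u$ is at most $\min\{1,su\}/s^2$, so $V'\le\Pi(s)/s^2$.

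Apply Lemma D.1 with $t=2^{56}\log d$ and sum over the layers. Using $\Pi(s)\ge1$, we get
$$B'-B\le2t\,s^2V-\tfrac14\Pi(s)\log\log d. \tag{7}$$
Let $G=32t/\log\log d$, and let $s$ be the smallest power of two with $\Pi(s)\le Gs^2V$. It exists because $V>0$. Then $V'\le GV$.

If $s=1$, Lemma D.2 gives $B'\le B$. Otherwise $\Pi(s)\ge\Pi(s/2)>Gs^2V/4$, and (7) gives $B'\le B$. ∎

### D.3 Lower Bound in Theorem 5.5

Let $L=\log d$, $k=\sqrt d$ and $a=\sqrt L$. Let $d_1$ and $d_2$ be $kL/(2\log L)$ and $d/2$, rounded up to multiples of $q+1$. Layer 1 has $d_1$ coordinates uniform on $[0,a]$. Layer 2 has $d_2$ coordinates uniform on $[0,8ak/d_2]$. For large $d$, the norm exceeds $4a$.

Give layer 1 the levels $1,2,\dots,\lceil a\rceil$. Give layer 2 the first level $4a$, so that it has $k$ expected nonzeros. By (F2) and (F3),
$$V\le d_1/4+16kL\le17kL,\qquad B\le d_1\log L+k\log(2ed/k)=(1+o(1))kL.$$

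A global sequence with first level $\lambda\le a$ produces at least $4k$ expected nonzeros in layer 2. By (F3), it costs at least $(2-o(1))kL>B$. So $B'\le B$ forces $\lambda>a$. Then (F2) gives $V'\ge d_1a^2/6$, and hence $V'/V\ge L/(204\log L)$. ∎

## E. Proof of the Fixed-width Bound

### E.1 Upper Bound in Theorem 5.7

Let $J=\lceil\log d\rceil$ and $I_j=(2^{-j},2^{1-j}]$ for $j\ge1$. For a given layer, let $t_j$ count its levels in $I_j$, with $t_j=0$ for $j\le0$. For $j\in[J]$, define
$$c_j=16(t_{j-2}+t_{j-1}+t_j+t_{j+1}),\qquad\text{so that}\quad\sum_jc_j\le64s.$$
A sequence *serves* the layer if it divides $[0,2^{-J}]$ into $s$ equal cells, and each $I_j$ with $c_j>0$ into at least $c_j$ equal cells. The endpoints of these intervals are included as levels.

**Serving every layer gives $V'\le V$.** Fix a layer with density $f$, and let $v_j$ be the contribution of $I_j$ to its original variance.

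If $c_j>0$, then $c_j\ge8(t_{j+1}+1)$. The new contribution of $I_j$ is at most $f(2^{-j})|I_j|^3/(6c_j^2)$. By (F4) and monotonicity,
$$v_{j+1}\ge \frac{f(2^{-j})|I_j|^3}{48(t_{j+1}+1)^2}.$$
So the new contribution is at most $v_{j+1}/8$.

If $c_j=0$, let $u\in I_j$ have original neighbors $y_-<u<y_+$. Then $y_+\in I_i$ for some $i\le j-3$. Since $c_{i+2}>0$, the point $2^{-i-2}$ is a new level, and it lies in $[u,y_+/4]$. There is also a new level in $[y_-,u]$. It is $2^{-J}$ if $y_-\le2^{-J}$, and otherwise the right endpoint of the dyadic interval containing $y_-$. So the new contribution of $I_j$ is at most $v_j/4$.

Finally, $[0,2^{-J}]$ contributes at most $1/(4ds^2)$ over all layers. Applying (F4) to each uniform mixture component, and then Cauchy–Schwarz with (F1), gives
$$V\ge\frac{1}{2s^2}\sum_nd_n\mathbb EU_n^2\ge\frac1{2ds^2}.$$
Altogether, $V'\le(\frac18+\frac14+\frac12)V\le V$.

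**Few types serve all layers.** If $M<8$, use one type with $64s$ cells in every $I_j$, $j\in[J]$. It has $O(sJ)$ levels.

Otherwise let $k=\min\{J,\lfloor\log_8M\rfloor\}$ and $w=\lceil64s/k\rceil$. Split $[J]$ into $k$ groups $\mathcal G_1,\dots,\mathcal G_k$ of size at most $\lceil J/k\rceil$. The type of a layer is the vector with entries
$$e_i=\Big\lceil\frac1w\sum_{j\in\mathcal G_i}c_j\Big\rceil.$$
These entries sum to at most $2k$, so there are at most $\binom{3k}k\le8^k\le M$ types.

This type divides $[0,2^{-J}]$ into $s$ equal cells. For each $i$ with $e_i>0$, it divides every $I_j$ with $j\in\mathcal G_i$ into $we_i$ equal cells. It therefore serves the layer. Since $w\sum_ie_i\le64s+(w-1)k\le128s$, it has at most $s+256s\lceil J/k\rceil$ nonzero levels. ∎

### E.2 Lower Bound in Theorem 5.7

Let $J=\lfloor\frac14\log d\rfloor$, and let $k$ be the smallest even integer with $2^k\ge2M$. If $k>J$, the trivial bound $\Sigma_M\ge1$ suffices.

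Otherwise, create one layer for each $k$-element set $S\subseteq[J]$. For each $j\in S$, this layer has a *component* of $(q+1)4^j$ coordinates uniform on $[0,2^{-j}]$. For large $d$, this uses at most $2(q+1)8^J\le d$ coordinates. The norm exceeds $\frac12$.

Fix any integer $t\ge20$. For each $j\in S$, give layer $S$ the levels $i2^{-j}/t$ with $i\in[t]$. Counting the top level, $s\le kt+1$. By (F4), each component has variance at most $v_*=(q+1)/(6t^2)$.

Suppose that each of $M$ types has at most $Jt/320$ nonzero levels. Call $j$ *rich* for a type if the type has at least $t/20$ levels in $(2^{-j-1},2^{-j}]$. Each type has at most $J/16$ rich indices. By (F4), a component whose index is not rich for its type has variance at least
$$(q+1)4^j\cdot2^j\cdot\frac{2^{-3j-3}}{6(t/10)^2}=12.5\,v_* .$$

For a uniformly random $S$ and a fixed type, the probability that at least $k/2$ elements of $S$ are rich is at most $\binom k{k/2}16^{-k/2}\le2^{-k}$. A union bound over the types shows that at least half of the layers have at least $k/2$ non-rich components, whichever type they receive. Thus $V'\ge\frac{12.5}4V>V$.

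So $V'\le V$ requires a type with more than $Jt/320$ nonzero levels, and
$$\Sigma_M(d)\ge\frac{Jt}{320(kt+1)}\ge\frac J{640k}=\Omega\Big(\frac{\log d}{\log2M}\Big). \qquad ∎$$
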